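# A SHARP CONVERGENCE DOMAIN FOR THE MODIFIED GENERAL FIXED POINT METHOD FOR NONSYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified general fixed point method solves the linear complementarity problem LCP$(q,A)$ by a splitting $A=B-N$ with $B$ lower triangular. Suppose that $A$ and $E=B+N$ are positive definite, neither being required to be symmetric. Let $t,u,v$ bound the spectral radii of $E_s^{-1}A_a$, $A_s^{-1}E_a$, $E_s^{-1}E_a$, where the subscripts denote symmetric and skew-symmetric parts. We prove global R-linear convergence when $t\le1$ and $tu(1+2v)<1$. If $t>1$ or $tu\ge1$, the method can fail in dimension four, however small $v>0$ is. For $t<1$ and $A_s\preceq E_s$ we also obtain a rate independent of the dimension. As an application, we find the asymptotically exact relaxation interval of projected SOR for matrices with an $H_+$ symmetric part and a large skew-symmetric part.

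**MSC.** 65F10, 90C33.

**Keywords.** Linear complementarity problem, matrix splitting, positive definite matrix, $H_+$-matrix, convergence.

## 1. INTRODUCTION

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$
Problems with a large skew-symmetric part arise from games, saddle point problems and obstacle problems with convection. Pivoting and iterative methods for (1) are treated in [4], and projected and modulus based iterations are surveyed in [9].

Write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. The modified general fixed point method (MGFP) of Kumar, Deepmala and Das [8] is
$$s^{k+1}=\big(I-\Omega_2^{-1}(D+\phi-U)\Omega_1\big)s^k_++\Omega_2^{-1}(L+\phi)\Omega_1s_+^{k+1}-\Omega_2^{-1}q,\qquad z^k=\Omega_1s^k_+.\tag{2}$$
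Here $\Omega_1,\Omega_2$ are positive diagonal matrices and $\phi$ is strictly lower triangular. Put
$$\Delta=\Omega_2\Omega_1^{-1},\qquad B=\Delta-L-\phi,\qquad N=B-A,\qquad E=B+N=2\Delta-D-L+U-2\phi.\tag{3}$$
For $\phi=0$ and $\Delta=D/\omega$ this is the general fixed point method (GFP) of Fang [6], whose iterates are those of projected SOR.

The convergence theorem [8, Theorem 15] assumes, in this notation, that
$$\rho\big(\langle B\rangle^{-1}|N|\big)<1,\tag{4}$$
and the domains of [8, Theorem 16] are derived from (4). Condition (4) goes back to Ahn [1]. It forces $A$ to be an $H_+$-matrix; see Remark 8 and, for projected SOR, [16, Theorem 5.2].

Two other conditions are classical. Cryer [5] and Mangasarian [12] obtain convergence when $A$ is symmetric positive definite and $E$ is positive definite. For nonsymmetric $A$ and positive definite $B$ there is the contraction condition [4, Section 5.3]
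$$\|B_s^{-1/2}NB_s^{-1/2}\|_2<1.\tag{5}$$
It covers proximal splittings of a positive definite $A$, in which $N$ is symmetric positive semidefinite, as in the extrapolated method of [3]. Without extrapolation it is restrictive. For $A=\left(\begin{smallmatrix}1&b\\-b&1\end{smallmatrix}\right)$ with $b\ge2$, it admits GFP only for $\omega<8/(b^2+8)$, and (4) admits no $\omega$ at all. Unprojected SOR converges for $\omega<2/(1+b)$ [18].

Large steps are also known to work for the triangular skew-symmetric solvers for linear systems [7], and for alternating gradient descent–ascent on a class of smooth unconstrained saddle point problems [20]. Those analyses use linearity or Lipschitz gradients, so they do not apply to (1).

In this article we assume that $A$ and $E$ are positive definite and that
$$\rho(E_s^{-1}A_a)\le t,\qquad \rho(A_s^{-1}E_a)\le u,\qquad \rho(E_s^{-1}E_a)\le v.\tag{6}$$
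We prove the following.

- MGFP converges for every $q$ and every initial vector if $t\le1$ and $tu(1+2v)<1$ (Theorem 10). The case $t=0$ is the Cryer–Mangasarian result above. When $E$ is symmetric, only $t\le1$ remains, and the smallest eigenvalue of $A_s$ plays no role.
- Neither $t\le1$ nor $tu<1$ can be relaxed (Theorem 11). The unprojected iteration needs only $tu<1$, so the threshold $t=1$ is caused by the projection.
- If moreover $t<1$ and $\lambda E_s\preceq A_s\preceq E_s$, the error in the $E_s$-norm is halved in $O(1/\lambda)$ steps, with a constant depending only on $t,u,v$ (Theorem 12).
- Consider GFP on matrices with unit diagonal, $\rho(|A_s-I|)\le a<1$ and $\rho(|A_a|)\le b$. As $b\to\infty$, the largest safe relaxation interval has length asymptotic to $\min\{\sqrt2,\,2\sqrt{1-a^2}\}/b$. A suitable $\omega$ halves the error in $O(b)$ steps, and no parameters in (2) give a better order uniformly in the dimension (Theorem 14).

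We use the multiplier method of O'Shea, Zames and Falb [19], in the discrete form of Willems and Brockett [17]. It was brought to optimization in [10] and applied to projected algorithms in [11]. Theorem 7 is a version of this known criterion, and it contains (4) and (5). The new ingredient is the explicit family of multipliers in Lemma 9, which reaches the exact thresholds.

Section 2 collects notation and standard facts. Section 3 contains the results and their proofs. Section 4 gives two examples, and Section 5 concludes.

## 2. PRELIMINARIES

Absolute values and the relation $\ge$ are understood entrywise. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $s_+=\max\{s,0\}$, $s_-=\max\{-s,0\}$, $X_s=(X+X^T)/2$ and $X_a=(X-X^T)/2$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_S^2=x^TSx$.

**Definition 1** ([2], [4]). A real square matrix $X$ is *positive definite* if $X_s$ is. It is a *$P$-matrix* if its principal minors are positive. It is an *$M$-matrix* if its off-diagonal entries are nonpositive and $X^{-1}\ge0$. The *comparison matrix* $\langle X\rangle$ has diagonal entries $|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$. We call $X$ an *$H_+$-matrix* if its diagonal is positive and $\langle X\rangle$ is an $M$-matrix.

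**Lemma 2** ([2], [4]).

1. *Positive definite matrices and $H_+$-matrices are $P$-matrices. If $X$ is a $P$-matrix, then LCP$(q,X)$ has exactly one solution for each $q$.*
2. *If $X$ is an $M$-matrix, $Y\ge0$ and $\rho(X^{-1}Y)<1$, then $X-Y$ is an $M$-matrix.*
3. *If $X$ is an $M$-matrix, then so is every $Y\ge X$ with nonpositive off-diagonal entries, and $PX$ is positive definite for some positive diagonal $P$.*

**Lemma 3.** *Let $S$ be symmetric positive definite and $T$ real skew-symmetric. Then*
$$\rho(S^{-1}T)=\|S^{-1/2}TS^{-1/2}\|=\max_{0\ne\xi\in\mathbb C^n}\frac{|\xi^*T\xi|}{\xi^*S\xi}.$$

*Proof.* The matrix $S^{-1/2}TS^{-1/2}$ is normal and similar to $S^{-1}T$. □

**Definition 4** (cf. [17], [19]). A *multiplier* is a function $M(\zeta)=\sum_{j\in\mathbb Z}m_j\zeta^j$ on $|\zeta|=1$ whose real coefficients satisfy
$$\|M\|_1:=\sum_j|m_j|<\infty,\qquad m_j\le0\quad(j\ne0),\qquad M(1)\ge0.$$

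Every multiplier has $\operatorname{Re}M(\zeta)\ge M(1)\ge0$. Given a splitting $A=B-N$, we put
$$H_M(\zeta,\xi)=\operatorname{Re}\Big[\overline{M(\zeta)}\;\xi^*(B-\zeta N)\xi\Big],\qquad |\zeta|=1,\quad\xi\in\mathbb C^n.$$

## 3. MAIN RESULTS

We first write (2) in complementarity form.

**Lemma 5.** *The iterates of MGFP are determined from $z^0\ge0$ by*
$$z^k\ge0,\qquad w^k:=Bz^k-Nz^{k-1}+q\ge0,\qquad (z^k)^Tw^k=0\qquad(k\ge1).\tag{7}$$

*Proof.* Multiply (2) by $\Omega_2$ and use $\Omega_2s^k_+=\Delta z^k$. This gives $w^k=\Omega_2s^k_-$, and (7) follows. The matrix $B$ is triangular with positive diagonal, so it is a $P$-matrix and (7) determines $z^k$. □

Throughout, $z^*$ is a solution of (1), $w^*=Az^*+q$ and $d^k=z^k-z^*$. Thus
$$y^k:=w^k-w^*=Bd^k-Nd^{k-1}\qquad(k\ge1).$$

The proofs of Lemma 6 and Theorems 7, 10 and 12 use only (7), and not the triangular form of $B$. The iterates in (7) do not change if $A,B,N,q$ are multiplied on the left by a positive diagonal matrix. The hypotheses may therefore be checked after such a *row scaling*.

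**Lemma 6.** *Let (7) hold with $\sum_k\|d^k\|^2<\infty$. Put $x^k=d^k$ for $k\ge1$, $x^k=0$ for $k\le0$, and $\hat x(\zeta)=\sum_kx^k\zeta^k$. Then every multiplier $M$ satisfies*
$$\frac1{2\pi}\int_{|\zeta|=1}H_M(\zeta,\hat x(\zeta))\,|d\zeta|+|m_1|\sum_{k\ge2}(w^k)^Tz^{k-1}\le\sum_jm_j(x^{1-j})^TNd^0.\tag{8}$$

*Proof.* For $k\ge1$, complementarity gives
$$-(y^k)^Tx^k=(w^*)^Tz^k+(w^k)^Tz^*\ge0.\tag{9}$$
The left side is summable. Hence so are the nonnegative numbers $(w^*)^Tx^k=(w^*)^Tz^k$.

For $j\ne0$ and $k\ge1$,
$$-(y^k)^T(x^k-x^{k-j})=(w^k)^T(z^*+x^{k-j})+(w^*)^T(x^k-x^{k-j}).$$
The first term on the right is nonnegative. The sum of the second over $k\ge1$ is zero for $j>0$ and nonnegative for $j<0$. Now put
$$p^k=\sum_jm_jx^{k-j}=M(1)x^k+\sum_{j\ne0}|m_j|(x^k-x^{k-j}).$$
Keeping only the contribution of $j=1$, we obtain
$$-\sum_{k\ge1}(y^k)^Tp^k\ge|m_1|\sum_{k\ge2}(w^k)^Tz^{k-1}.$$
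The vector $Bx^k-Nx^{k-1}$ equals $0$ for $k\le0$, $y^1+Nd^0$ for $k=1$, and $y^k$ for $k\ge2$. By Parseval's identity, the integral term in (8) equals
$$\sum_k(p^k)^T(Bx^k-Nx^{k-1})=\sum_{k\ge1}(p^k)^Ty^k+(p^1)^TNd^0.$$
This proves (8). □

The next theorem removes the summability assumption by a continuation argument, as in [13].

**Theorem 7.** *Let $A$ be a $P$-matrix and $B$ positive definite. Suppose that some multiplier satisfies $H_M(\zeta,\xi)>0$ for all $|\zeta|=1$ and $\xi\ne0$. Then $z^k\to z^*$ R-linearly for every $q$ and every initial vector.*

*Proof.* By compactness we may add a small positive constant to $M$, so assume $\operatorname{Re}M>0$. For $0\le\tau\le1$ put $B_\tau=(1-\tau)I+\tau B$ and $N_\tau=\tau N$. There is $c>0$, independent of $\tau$, such that $(B_\tau)_s\succeq cI$ and the form $H_M$ of the pair $(B_\tau,N_\tau)$ is at least $c\|\xi\|^2$.

Fix $z^*,w^*$ and put $q_\tau=w^*-(B_\tau-N_\tau)z^*$. Let $F_\tau$ be the map $d^{k-1}\mapsto d^k$ given by (7) for $(B_\tau,N_\tau,q_\tau)$, on the set $d\ge-z^*$. Then $F_\tau(0)=0$ and $F_0\equiv0$.

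Any two nonnegative complementary pairs satisfy $(z-\tilde z)^T(w-\tilde w)\le0$. It follows that
$$c\|F_\tau(d)-F_\sigma(\tilde d)\|\le\|(B_\tau-B_\sigma)F_\sigma(\tilde d)\|+\|N_\tau d-N_\sigma\tilde d\|.$$
So the maps $F_\tau$ are uniformly Lipschitz, and for each $K$ there is $C_K>0$ with
$$\|F_\tau^K(d)-F_\sigma^K(d)\|\le C_K|\tau-\sigma|\,\|d\|.\tag{10}$$

Call $\tau$ *good* if every orbit of $F_\tau$ is square summable. For good $\tau$, (8) gives
$$c\Big(\sum_{k\ge1}\|d^k\|^2\Big)^{1/2}\le\|M\|_1\|N\|\,\|d^0\|.$$
Hence $\sum_{k\ge0}\|d^k\|^2\le\Gamma\|d^0\|^2$, with $\Gamma>1$ independent of $\tau$. Starting the orbit at $d^k$ shows that the tails $T_k=\sum_{j\ge k}\|d^j\|^2$ satisfy $T_{k+1}\le(1-1/\Gamma)T_k$. Therefore
$$\|d^k\|^2\le\Gamma(1-1/\Gamma)^k\|d^0\|^2.\tag{11}$$

Choose $K$ with $\Gamma(1-1/\Gamma)^K\le1/16$. If $\tau$ is good and $|\sigma-\tau|\le1/(4C_K)$, then (10) gives $\|F_\sigma^K(d)\|\le\|d\|/2$, so $\sigma$ is good. Since $0$ is good, finitely many such steps show that $1$ is good. Then (11) is the assertion. □

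**Remark 8.** Condition (5) implies the hypothesis on $H_M$ with $M=1$. So does (4), after a row scaling. Indeed, under (4), Lemma 2 shows that $\langle B\rangle-|N|$ is an $M$-matrix, and hence that $A$ is an $H_+$-matrix. For a suitable positive diagonal $P$,
$$\operatorname{Re}\,\xi^*P(B-\zeta N)\xi\ge|\xi|^TP(\langle B\rangle-|N|)|\xi|>0\qquad(|\zeta|\le1,\ \xi\ne0).$$
Thus Theorem 7 contains [8, Theorem 15].

To go further, write $\zeta=e^{-2i\theta}$. Then
$$e^{i\theta}(B-\zeta N)=\cos\theta\,A+i\sin\theta\,E.\tag{12}$$
The matrix $A_a$ drops out of $H_M$ wherever $e^{i\theta}M(\zeta)$ is real. We now construct multipliers for which this happens on a whole interval.

**Lemma 9.** *Let $0<t\le1$ and $\gamma=\arctan t$. There is a multiplier $M$ such that $e^{i\theta}M(e^{-2i\theta})=f(\theta)+ig(\theta)$, with $f,g$ real and continuous, and*

1. *$g=0$ on $[0,\gamma]$, and $g(\theta)\ge\sin\theta-t\cos\theta$ on $[\gamma,\pi/2]$;*
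2. *$0\le f(\theta)\le8t\cos\theta$ on $[0,\pi/2]$;*
3. *$f>0$ on $(0,\pi/2)$, and $f(0)>0$ if $t<1$.*

*Proof.* Consider absolutely convergent series $f=\sum f_l\cos l\theta$ and $g=\sum g_l\sin l\theta$ over odd $l\ge1$. The corresponding $M$ has coefficients
$$m_{(1-l)/2}=\tfrac12(f_l+g_l),\qquad m_{(1+l)/2}=\tfrac12(f_l-g_l).$$
It is therefore a multiplier provided that
$$f_1\le g_1,\qquad f_l\le-|g_l|\quad(l\ge3),\qquad f(0)\ge0.\tag{13}$$

*Step 1: special angles.* Let $\alpha\in\{\pi/4,\pi/8,\pi/16,\dots\}$. Define $\psi(\theta)=(\sin(\alpha-|\theta|))_+$ for $|\theta|\le\pi/2$, and extend it by $\psi(\theta+\pi)=-\psi(\theta)$. Then $\psi=0$ on $[\alpha,\pi-\alpha]$. Also $\psi=\sum\psi_l\cos l\theta$ over odd $l$, where $\psi_l=\frac4\pi\int_0^\alpha\sin(\alpha-\theta)\cos l\theta\,d\theta$. Explicitly,
$$\psi_1=\frac{2\alpha}\pi\sin\alpha,\qquad\psi_l=\frac4\pi\,\frac{\cos\alpha-\cos l\alpha}{l^2-1}\quad(l\ge3).$$
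The number $l\alpha$ is an odd multiple of $\alpha$, while every multiple of $\pi/2$ is an even one. Hence $\psi_l\ge0$ and $|\sin l\alpha|\le\cos\alpha$.

Put
$$F(\theta)=2\cos\alpha\,\big(\sin\alpha\cos\theta-\psi(\theta)\big),\qquad G(\theta)=\sin\theta-\psi(\theta-\alpha)+\psi(\theta+\alpha).$$
For $l\ge3$ their coefficients are $F_l=-2\psi_l\cos\alpha$ and $G_l=-2\psi_l\sin l\alpha$, so $F_l\le-|G_l|$. Moreover,
$$F_1=\Big(1-\frac{2\alpha}\pi\Big)\sin2\alpha,\qquad G_1=1-\frac{4\alpha}\pi\sin^2\alpha.$$
For $\alpha=\pi/4$ both equal $1/2$. For $\alpha\le\pi/8$ we have $F_1\le1/\sqrt2<3/4\le G_1$. On $[0,\pi/2]$ the two functions are
$$F(\theta)=\begin{cases}2\cos^2\alpha\,\sin\theta,&\theta\le\alpha,\\ \sin2\alpha\,\cos\theta,&\theta\ge\alpha,\end{cases}\qquad
G(\theta)=\begin{cases}0,&\theta\le\alpha,\\ 2\cos\alpha\,\sin(\theta-\alpha),&\alpha\le\theta\le2\alpha,\\ \sin\theta,&\theta\ge2\alpha.\end{cases}$$
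Since $F$ is even, $F\ge0$ on $[-\pi/2,\pi/2]$. Since $G$ is odd and $G(\pi-\theta)=G(\theta)$, we have $G=0$ on $[-\alpha,\alpha]$ and $G\ge0$ on $[0,\pi]$.

*Step 2: general angles.* If $t=1$, take $\alpha=\pi/4$. Otherwise take $\alpha$ as in Step 1 with $\alpha/2\le\gamma<\alpha$. Put $\delta=\alpha-\gamma\in[0,\alpha/2]$ and
$$(\mathcal T\chi)(\theta)=\chi(\theta-\delta)+2\chi(\theta)+\chi(\theta+\delta),\qquad f=\frac{\mathcal TF}{2\cos\alpha\cos\gamma},\qquad g=\frac{\mathcal TG}{2\cos\alpha\cos\gamma}.$$
The operator $\mathcal T$ multiplies the $l$th coefficient by $2+2\cos l\delta\ge0$. Also $\mathcal TF(0)=2F(\delta)\ge0$, with strict inequality if $t<1$. So (13) holds.

*Step 3: the bounds on $g$.* On $[0,\gamma]$ the three arguments of $G$ lie in $[-\alpha,\alpha]$, so $g=0$. Let $\gamma\le\theta\le\pi/2$. All three terms of $\mathcal TG(\theta)$ are then nonnegative.

If $\theta+\delta\le2\alpha$, then $G(\theta+\delta)=2\cos\alpha\sin(\theta-\gamma)$. If $\theta+\delta>2\alpha$, then $\theta-\alpha>\delta$, so $\theta-\gamma<2(\theta-\alpha)$. In that case $2\sin(\theta-\alpha)$ and $\sin\theta$ are both at least $\sin(\theta-\gamma)$, and $2G(\theta)\ge2\cos\alpha\sin(\theta-\gamma)$. In both cases
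$$g(\theta)\ge\frac{\sin(\theta-\gamma)}{\cos\gamma}=\sin\theta-t\cos\theta.$$

*Step 4: the bounds on $f$.* On $[0,\pi/2]$ we have $\mathcal T\psi\ge0$. Since $\alpha\le2\gamma\le\pi/2$,
$$f(\theta)\le\frac{4\sin\alpha}{\cos\gamma}\cos\theta\le8\sin\gamma\cos\theta\le8t\cos\theta.$$
If $0\le\theta\le\pi/2-\delta$, then $\mathcal TF(\theta)\ge2F(\theta)$. If $\pi/2-\delta<\theta\le\pi/2$, the three arguments lie in $[\alpha,\pi-\alpha]$, so $\mathcal TF(\theta)=(2+2\cos\delta)\sin2\alpha\cos\theta$. This proves the remaining assertions. □

We can now give the convergence domain.

**Theorem 10.** *Let $\Omega_1,\Omega_2$ be positive diagonal and $\phi$ strictly lower triangular. Suppose that $A$ and $E$ are positive definite and that (6) holds with*
$$t\le1,\qquad tu(1+2v)<1.\tag{14}$$
*Then MGFP converges R-linearly to the unique solution of LCP$(q,A)$, for every $q$ and every initial vector.*

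*Proof.* If $t=0$, increase it slightly, keeping (14). Take $M$ from Lemma 9 and put $\kappa=2tuv/(1-tu)$. By (14), $0\le\kappa<1$.

Since $H_M(\bar\zeta,\bar\xi)=H_M(\zeta,\xi)$, it suffices to consider $\zeta=e^{-2i\theta}$ with $0\le\theta\le\pi/2$. Write $c=\cos\theta$ and $s=\sin\theta$. For $\xi\ne0$ let
$$\xi^*A\xi=a_1+ia_2,\qquad\xi^*E\xi=b_1+ib_2.$$
Then $a_1,b_1>0$, and Lemma 3 gives $|a_2|\le tb_1$ and $|b_2|\le\min\{ua_1,vb_1\}$. By (12),
$$H_M=f(\theta)(ca_1-sb_2)+g(\theta)(sb_1+ca_2).\tag{15}$$
By Lemma 9(1), the second term is at least $(s-tc)_+^2\,b_1$.

If $us\le c$, the first term is at least $f(\theta)(c-us)a_1$.

If $us>c$, put $p=s-c/u>0$ and $r=c(1-tu)/u\ge0$, so that $p+r=s-tc$. Then
$$ca_1-sb_2\ge-p|b_2|\ge-pvb_1.$$
By Lemma 9(2), the first term of (15) is at least
$$-8tc\,pv\,b_1=-4\kappa pr\,b_1\ge-\kappa(s-tc)^2b_1.$$

In both cases,
$$H_M(\zeta,\xi)\ge f(\theta)(c-us)_+\,a_1+(1-\kappa)(s-tc)_+^2\,b_1.\tag{16}$$
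If $s>tc$, the second term of (16) is positive. If $0<s\le tc$, then $us<c$ and $f(\theta)>0$, so the first is positive. Hence $H_M\ge0$ everywhere, and $H_M>0$ for $\zeta\ne1$.

On an open arc around $\zeta=1$ we have $\operatorname{Re}\xi^*(B-\zeta N)\xi>0$ for all $\xi\neq0$, because $A$ is positive definite. Off this arc, $H_M$ has a positive minimum over unit vectors. So $H_{M+\eta}>0$ on the whole circle for small $\eta>0$. Finally, $B=(A+E)/2$ is positive definite, and Theorem 7 applies. □

In the notation of this proof, an eigenvalue of $B^{-1}N$ with eigenvector $\xi$ equals $\xi^*(E-A)\xi/\xi^*(E+A)\xi$. Its modulus is below one exactly when $a_1b_1+a_2b_2>0$. The unprojected iteration therefore converges whenever $tu<1$. The next theorem shows that MGFP needs $t\le1$ as well. For periodic counterexamples to other stability statements in control theory, see [15].

**Theorem 11.** *Let $t,u\ge0$ and $v>0$, with $t>1$ or $tu\ge1$. Then there are $A\in\mathbb R^{4\times4}$, $q\in\mathbb R^4$ and $\omega>0$ such that, for $\phi=0$ and $\Delta=D/\omega$, the matrices $A$ and $E$ are positive definite, (6) holds, and MGFP fails to converge to $z^*$ from some initial vector. If $t>1$, the matrix $E$ can be taken symmetric and the orbit periodic.*

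*Proof.* **The case $t>1$.** Let $p=4m+2$ with $m\ge1$, and put
$$\theta_\pm=\frac\pi4\pm\frac\pi{2p},\qquad\text{that is,}\qquad\theta_-=\frac{\pi m}p,\quad\theta_+=\frac{\pi(m+1)}p.$$
For small $\eta>0$ and $\varepsilon\ge0$ define $\sigma_\pm=(4\sin^2\theta_\pm+\eta\sin\theta_\pm)^{1/2}$ and
$$K=\frac12\begin{pmatrix}\sigma_++\sigma_-&\sigma_+-\sigma_-\\ \sigma_+-\sigma_-&\sigma_++\sigma_-\end{pmatrix},\qquad A=\begin{pmatrix}\varepsilon I&K\\-K&\varepsilon I\end{pmatrix}.$$
Take $\phi=0$ and $\Delta=I$, which means $\omega=\varepsilon$ when $\varepsilon>0$. Then
$$B=\begin{pmatrix}I&0\\-K&I\end{pmatrix},\qquad N=\begin{pmatrix}(1-\varepsilon)I&-K\\0&(1-\varepsilon)I\end{pmatrix}.$$
The matrix $E$ is symmetric. For small $\eta$ and $\varepsilon$ it is positive definite, and
$$\rho(E^{-1}A_a)=\frac{\sigma_+}{\sqrt{(2-\varepsilon)^2-\sigma_+^2}}\longrightarrow\tan\theta_+\qquad(\eta,\varepsilon\to0).$$
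Fix $m$ so large that $\tan\theta_+<t$.

Let $\mathbf e_1$ be the first unit vector. Put $w^k=\mathbf e_1$ if $p$ divides $k$, and $w^k=0$ otherwise. Provided the inverses exist, the equation $Bd^k-Nd^{k-1}=w^k$ has the real $p$-periodic solution
$$d^k=\frac1p\sum_{\zeta^p=1}\zeta^{-k}(B-\zeta N)^{-1}\mathbf e_1.$$

First let $\varepsilon=0$ and $\zeta=e^{-2i\theta}$. Then $B-\zeta N$ is invertible exactly when $K^2-4\sin^2\theta\,I$ is. For small $\eta>0$ this holds at every $\theta_l=\pi l/p$. The leading block of the inverse is
$$(1-\zeta)\big((1-\zeta)^2I+\zeta K^2\big)^{-1}=2ie^{i\theta}\sin\theta\,\big(K^2-4\sin^2\theta\,I\big)^{-1}.$$
The eigenvalues of $K$ are $\sigma_\pm$, with eigenvectors $(1,\pm1)^T/\sqrt2$. Hence the first component of $d^k$ is
$$d_1^k=\frac1p\sum_{l=0}^{p-1}\sum_\pm\frac{\sin\theta_l\,\sin((2k+1)\theta_l)}{4\sin^2\theta_l-\sigma_\pm^2}.$$
As $\eta\to0$, only the terms with $\theta_l\in\{\theta_\pm,\pi-\theta_\pm\}$ are unbounded. Adding them gives
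$$d_1^k=-\frac4{p\eta}\,c_k+O(1),\qquad c_k=\sin\frac{(2k+1)\pi}4\,\cos\frac{(2k+1)\pi}{2p}.$$
The sine factor always has modulus $1/\sqrt2$. Thus $|c_k|<c_0$ for $1\le k\le p-2$, and $c_{p-1}=-c_0$. For small $\eta$ it follows that
$$d_1^0<0,\qquad d_1^k>d_1^0\quad(1\le k\le p-1).$$
Fix such an $\eta$. By continuity, these inequalities persist for all small $\varepsilon>0$, and $A$ is then positive definite.

Set $z_1^*=-d_1^0>0$. Take the other components of $z^*$ positive and so large that $z^k=z^*+d^k\ge0$ for all $k$. Put $q=-Az^*$. Since $z_1^k=0$ whenever $w^k\ne0$, the pairs $(z^k,w^k)$ satisfy (7). This is a nonconstant periodic orbit.

**The case $tu\ge1$.** Put $\theta=\arctan t$, $a=\cos\theta$ and $b=\nu\sin\theta$, where $\nu>0$. Let
$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad A=I-aX\otimes I+bI\otimes J,\qquad\omega=\frac2{1+\nu}.$$
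Then $E=\nu I+aJ\otimes I-bI\otimes X$. Both $A$ and $E$ are positive definite, and
$$\rho(E_s^{-1}A_a)=\frac b{\sqrt{\nu^2-b^2}}=t,\qquad\rho(A_s^{-1}E_a)=\frac a{\sqrt{1-a^2}}=\frac1t\le u,\qquad\rho(E_s^{-1}E_a)\le\frac a{\nu-b}.$$
The last quantity is at most $v$ for large $\nu$.

The eigenvalues of $\cos\theta\,A+i\sin\theta\,E$ are $(\cos\theta\pm a)+i(\nu\sin\theta\pm b)$, with independent signs. One of them is zero. By (12), $(B-\zeta N)\xi=0$ for $\zeta=e^{-2i\theta}$ and some $\xi\ne0$. The real or the imaginary part of $\zeta^{-k}\xi$ is then a bounded solution $d^k$ of $Bd^k=Nd^{k-1}$ that does not tend to zero. For large $z^*>0$ and $q=-Az^*$, the sequence $z^*+d^k$ satisfies (7). □

By Theorems 10 and 11, a pair of bounds $(t,u)$ guarantees convergence for all sufficiently small $v$ if and only if $t\le1$ and $tu<1$. We next estimate the rate.

**Theorem 12.** *Under the hypotheses of Theorem 10, assume also that $t<1$ and $\lambda E_s\preceq A_s\preceq E_s$ with $\lambda>0$. Then*
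$$\|z^k-z^*\|_{E_s}\le C\exp(-\lambda k/C)\,\|z^0-z^*\|_{E_s},$$
*where $C$ depends only on $t,u,v$.*

*Proof.* All constants in this proof depend only on $t,u,v$. Take $M$ as in (16). Now $f(0)>0$ and $b_1\ge a_1$. By compactness in $\theta$, (16) gives $H_M\ge h_0a_1$ for a constant $h_0>0$.

Choose $\eta>0$ with $2\eta\le f(0)$ and $(3+2u)\eta\le h_0$. Then $\tilde M=M-\eta(1+\zeta)$ is a multiplier with $|\tilde m_1|\ge\eta$. It corresponds to replacing $f$ by $f-2\eta\cos\theta$, so (15) gives
$$H_{\tilde M}\ge H_M-2\eta(1+u)a_1\ge\eta\,\xi^*A_s\xi.$$

By Theorem 10 the errors are square summable. Put
$$S=\sup_{k\ge1}\|d^k\|_{E_s},\qquad V=\sum_{k\ge1}\|d^k\|_{A_s}^2,\qquad Z=\sum_{k\ge2}(w^k)^Tz^{k-1}.$$
Since $2N=(E_s-A_s)+E_a-A_a$, Lemma 3 gives $|x^TNy|\le n_0\|x\|_{E_s}\|y\|_{E_s}$ with $n_0=(1+t+v)/2$. Lemma 6 therefore yields
$$\eta(V+Z)\le n_0\|\tilde M\|_1\,S\,\|d^0\|_{E_s}.\tag{17}$$
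From $(y^1)^Td^1\le0$ and $B_s\succeq E_s/2$ we also get $\|d^1\|_{E_s}\le2n_0\|d^0\|_{E_s}$.

To bound $S$, multiply the identity $2y^k=A(d^k+d^{k-1})+E(d^k-d^{k-1})$ by $d^k+d^{k-1}$:
$$2(y^k)^T(d^k+d^{k-1})=\|d^k+d^{k-1}\|_{A_s}^2+\|d^k\|_{E_s}^2-\|d^{k-1}\|_{E_s}^2+2(d^{k-1})^TE_ad^k.$$
We have $(y^k)^Td^k\le0$ by (9), and $(y^k)^Td^{k-1}\le(w^k)^Tz^{k-1}$. With Lemma 3 this gives
$$\|d^k\|_{E_s}^2\le\|d^{k-1}\|_{E_s}^2+2(w^k)^Tz^{k-1}+u\big(\|d^k\|_{A_s}^2+\|d^{k-1}\|_{A_s}^2\big).$$
Summing from $k=2$, we obtain $S^2\le4n_0^2\|d^0\|_{E_s}^2+2Z+2uV$. By (17) this is a quadratic inequality for $S$. Hence there is $C_1\ge1$ with
$$S\le C_1\|d^0\|_{E_s},\qquad V\le C_1\|d^0\|_{E_s}^2.$$

The first bound applies from every starting index. Thus, for each $K\ge1$,
$$K\|d^K\|_{E_s}^2\le C_1^2\sum_{j=1}^K\|d^j\|_{E_s}^2\le\frac{C_1^3}\lambda\|d^0\|_{E_s}^2.$$
So every block of $\lceil4C_1^3/\lambda\rceil$ steps halves the error, and within a block the error grows by at most the factor $C_1$. Since $\lambda\le1$, the assertion follows. □

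The experiments in [8] take $\phi$ to be a multiple of $L+U^T$. One such multiple makes $E$ symmetric. The resulting method is a projected counterpart of the triangular skew-symmetric iterations of [7].

**Corollary 13.** *Let $A$ be positive definite and $\phi=-\frac12(L+U^T)$, so that $E=2\Delta-D+U+U^T$. If $E$ is positive definite and $\rho(E^{-1}A_a)\le1$, then MGFP converges R-linearly for every $q$ and every initial vector. The constant $1$ cannot be increased.*

*For $\Delta=2\beta I$, where $\beta=\big\||A|\big\|$, there is an absolute constant $C$ with*
$$\|z^k-z^*\|\le C\exp\Big(-\frac{k\,\lambda_{\min}(A_s)}{C\beta}\Big)\|z^0-z^*\|.$$

*Proof.* Apply Theorem 10 with $u=v=0$. The first example of Theorem 11 has $L+U^T=0$, which gives sharpness. For $\Delta=2\beta I$, the bound $\|D-U-U^T\|\le2\beta$ gives $2\beta I\preceq E\preceq6\beta I$. Theorem 12 then applies with $t=1/2$ and $\lambda=\lambda_{\min}(A_s)/(6\beta)$. □

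Finally we treat GFP. For $0\le a<1$ and $b>0$, let $\mathcal A(a,b)$ be the set of matrices $A$, of any order, with positive diagonal $D$ such that $\hat A=D^{-1/2}AD^{-1/2}$ satisfies
$$\rho(|\hat A_s-I|)\le a,\qquad\rho(|\hat A_a|)\le b.$$
Every matrix whose symmetric part is an $H_+$-matrix belongs to one of these sets.

Let $\omega^*(a,b)$ be the supremum of all $\bar\omega$ such that, for every $0<\omega<\bar\omega$, GFP converges to $z^*$ for all $A\in\mathcal A(a,b)$, all $q$ and all initial vectors.

**Theorem 14.** *Let $0\le a<1$ and $h^*=\min\{\sqrt2,\ 2\sqrt{1-a^2}\}$.*

1. *GFP converges globally and R-linearly on $\mathcal A(a,b)$ if $\nu=2/\omega-1$ satisfies*
$$\nu\ge\sqrt2\,b,\qquad ab\Big(1+\frac{2a}{\nu-b}\Big)<\sqrt{(1-a^2)(\nu^2-b^2)}.$$
2. *We have $\lim_{b\to\infty}b\,\omega^*(a,b)=h^*$.*
3. *Let $0<h<h^*$. There are $b_0$ and $C$, depending only on $a$ and $h$, such that for $b\ge b_0$, $A\in\mathcal A(a,b)$ and $\omega=h/b$, GFP satisfies*
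$$\|z^k-z^*\|_D\le C\exp\big(-k/(Cb)\big)\|z^0-z^*\|_D.$$
4. *For every $b>0$ and $k\ge1$ there is a problem with $A\in\mathcal A(0,b)$ and $D=I$ on which MGFP, started at $z^0=0$ with any $\Omega_1,\Omega_2,\phi$, satisfies*
$$\|z^k-z^*\|\ge\tfrac12\exp(-2k/b)\|z^0-z^*\|.$$

*Proof.* The quantities in (6) are invariant under congruence, so we may assume $D=I$. Then $E=\nu I+U-L$, which gives
$$|E_s-\nu I|=|A_a|,\qquad|E_a|=|A_s-I|.$$
The eigenvalues of $A_s$ lie in $[1-a,1+a]$, and those of $E_s$ lie in $[\nu-b,\nu+b]$.

(1) For $\nu>b$ put
$$t=\frac b{\sqrt{\nu^2-b^2}},\qquad u=\frac a{\sqrt{1-a^2}},\qquad v=\frac a{\nu-b}.\tag{18}$$
The Hermitian matrices $tE_s\pm iA_a$ have diagonal $t\nu I$, and their off-diagonal moduli form the matrix $\sqrt{1+t^2}\,|A_a|$. Since $\sqrt{1+t^2}\,b=t\nu$, they are positive semidefinite. Likewise $uA_s\pm iE_a$ are positive semidefinite, because $\sqrt{1+u^2}\,a=u$. Also $\|E_a\|\le a$. By Lemma 3, (6) holds. The two stated inequalities are exactly (14).

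(2) and (3). Let $h<h^*$ and $0<\omega\le h/b$. The numbers in (18) are largest at $\omega=h/b$. There, as $b\to\infty$, we have $v\to0$ and $t\to t_\infty=h/\sqrt{4-h^2}$. The inequality $h<h^*$ means that $t_\infty<1$ and $t_\infty u<1$.

For large $b$, (6) therefore holds with one fixed triple that satisfies (14) and has $t<1$. Theorem 10 gives $\liminf b\,\omega^*\ge h^*$.

For $\omega=h/b$ and large $b$ we also have $1+a\le\nu-b$. Theorem 12 applies with $\lambda=(1-a)/(\nu+b)$. Since $(\nu+b)/(\nu-b)$ stays bounded, (3) follows.

It remains to bound $\omega^*$ from above. In the first example of Theorem 11, the matrix $K$ is nonnegative, so $A\in\mathcal A(0,\sigma_+/\varepsilon)$. The method cycles at $\omega=\varepsilon$ for all small $\varepsilon$, and $\sigma_+$ can be taken arbitrarily close to $\sqrt2$. Hence $\limsup b\,\omega^*\le\sqrt2$.

For $a>0$, the second example with $\theta=\arccos a$ lies in $\mathcal A(a,b)$ and fails at $\nu=b/\sqrt{1-a^2}$. Hence $\limsup b\,\omega^*\le2\sqrt{1-a^2}$.

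(4) We use the standard chain argument [14]. Let $n>k$ and
$$A=\operatorname{tridiag}(b/2,\,1,\,-b/2),\qquad r=\frac b{1+\sqrt{1+b^2}},\qquad z_j^*=r^{-j}-(-r)^j>0.$$
The numbers $1/r$ and $-r$ are the roots of $b/2+x-(b/2)x^2$. So $q=-Az^*$ vanishes except in its last component.

Suppose that the first $n-j$ components of $z^j$ vanish. Then so do the first $n-j-1$ components of $Az^j+q$. Now $w^{j+1}=B(z^{j+1}-z^j)+Az^j+q$, and $B$ is lower triangular with positive diagonal. By (7), the first $n-j-1$ components of $z^{j+1}$ vanish. By induction,
$$\frac{\|z^k-z^*\|^2}{\|z^*\|^2}\ge\frac{\sum_{j\le n-k}(z_j^*)^2}{\sum_{j\le n}(z_j^*)^2}\longrightarrow r^{2k}\qquad(n\to\infty).$$
Since $r\ge b/(b+2)\ge e^{-2/b}$, a large $n$ gives the claim. □

## 4. NUMERICAL EXAMPLES

Both examples can be verified by hand.

**Example 15.** Apply GFP to $A=\left(\begin{smallmatrix}1&b\\-b&1\end{smallmatrix}\right)$ with $b\ge2$. This is not an $H_+$-matrix, so (4) never holds.

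For $0\le\theta\le\pi/2$, the Hermitian part of $B-e^{-2i\theta}N$ has diagonal entries $1+2(1/\omega-1)\sin^2\theta$ and off-diagonal modulus $b\sin\theta$. Condition (5) requires this matrix to be positive definite. The choice $\sin\theta=2/b$ then gives $\omega<8/(b^2+8)$.

**Table 1.** Conditions on $\omega>0$ for $b=18$.

| Statement | Condition |
|---|---|
| Condition (4) holds | never |
| Condition (5) holds | only if $\omega<2/83\approx0.0241$ |
| Theorem 14(1) applies | $\omega\le2/(1+18\sqrt2)\approx0.0756$ |
| Unprojected SOR converges | $\omega<2/19\approx0.1053$ |

The last interval is not safe for the LCP. For $\omega=0.1$ and $q=(-8216,\ 6786)^T$, GFP reads
$$z_1^{k+1}=(0.9z_1^k-1.8z_2^k+821.6)_+,\qquad z_2^{k+1}=(0.9z_2^k+1.8z_1^{k+1}-678.6)_+.$$
It has the cycle
$$(0,\,342)\to(206,\,0)\to(1007,\,1134)\to(0,\,342).$$

**Example 16.** Let $Q$ be the five-point matrix of order $n=m^2\ge4$ from [8, Example 17], and let $G=\operatorname{tridiag}(0,0,1)$. Add a strong convection term:
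$$A=Q+4I+40(G-G^T).$$
Since $|a_{12}a_{21}|=39\cdot41>64=a_{11}a_{22}$, this is not an $H_+$-matrix. Condition (4) therefore fails for all $\Omega_1,\Omega_2,\phi$.

On the other hand, $A\in\mathcal A(1/2,10)$. For $\omega=1/8$ we have $\nu=15$, and (18) gives
$$t=\frac2{\sqrt5},\qquad u=\frac1{\sqrt3},\qquad v=\frac1{10},\qquad tu(1+2v)<0.62.$$
So GFP converges for every $q$ and every initial vector. Theorem 12 applies with $\lambda=1/50$ and gives a rate independent of $n$.

## 5. CONCLUSION

For positive definite $A$ and $E$, we have shown that MGFP converges globally when $t\le1$ and $tu(1+2v)<1$. This domain requires neither symmetry nor the $H_+$ property. It supplements condition (4), and both are cases of Theorem 7.

The restrictions $t\le1$ and $tu<1$ are exact, and the first has no counterpart for linear systems. On the classes $\mathcal A(a,b)$ the results determine the relaxation interval of projected SOR asymptotically as $b\to\infty$, and give a step count of optimal order in $b$. We do not claim that the factor $1+2v$ is best possible.
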